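\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\usepackage{babel}
\newcommand{\E}{\mathrm{E}}
\begin{document}
\title{The Limits of Smoothness for Nonlinear Savitzky-Golay and Median Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic weighting function gives the Savitzky-Golay filter its smoothest output, as measured by the mean square difference between successive values. This paper determines what nonlinear filters can achieve on the same window of $q$ samples. The noise is assumed to be independent and identically distributed, with finite variance $\sigma^{2}$, finite Fisher information $I$, and a density that is positive on a single interval. Among filters that pass an added polynomial trend of fixed degree, the greatest possible improvement tends to the factor $\sigma^{2}I$ as $q$ increases. The main result concerns rank filters, which select one sample according to the ordering of the window. These include all weighted medians, stack filters and their finite cascades. The smallest value of the smoothness measure in this class is of order $q^{-5/2}$, compared with $q^{-3}$ for linear filters and $q^{-2}$ for the running median. The leading constant is found exactly. It is attained by a running quantile with the same quadratic weighting function, and for Gaussian or Laplace noise this quantile is the median.
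\end{abstract}

\section{Introduction}

In 2021 Oxby [1] asked how the residuals of the Savitzky-Golay (S-G) filter [2] should be weighted to make its output as smooth as possible. His criterion, the smoothing parameter $s$, compares the successive differences of the output noise with those of the input noise. He found that one quadratic weighting function is optimal for every degree of the fit. For a constant fit to $q$ samples it lowers $s$ from $q^{-2}$ to about $6q^{-3}$. The same filters occur among Greville's minimum-$R_{z}$ graduation formulas, which are optimal among all linear filters that reproduce the same polynomials [3], [4]. More recently Kravitz and Steinerberger [5], Gait\'an, Garz\'on and Madrid [6], and Hindov, Nitzan, Olsen and Rydhe [7] have found sharp constants for other norms and higher differences. All of this work concerns linear filters, and a smaller value of $s$ can only come from a nonlinear one.

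The standard nonlinear smoothers are the running median and its relatives, the weighted medians [8] and the stack filters [9]. Mallows [10] developed a general theory of nonlinear smoothers, and Justusson [11] studied the correlations in the output of the running median. Arias-Castro and Donoho [12] compared median and linear filtering by their mean square error near edges. These works do not identify the smoothest filter of median type, and no earlier determination of it, or of the order of its smoothing parameter, is known to the author.

This paper gives two sharp lower bounds. Section 3 shows that a nonlinear filter which passes polynomial trends improves on Oxby's filter by at most the factor $\sigma^{2}I$, and that this factor is approached for long windows. The proof adapts classical tools of estimation theory. Sections 4 to 7 contain the main result, Equation 4.2. The minimum of $s$ over all rank filters is asymptotic to an explicit multiple of $q^{-5/2}$, and Oxby's weights, used in a running quantile, attain it asymptotically.

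\medskip

The noise $e_{1},e_{2},\ldots$ is taken to be independent and identically distributed (i.i.d.) with mean zero, finite variance $\sigma^{2}$, density $f$ and distribution function $F$. Unless otherwise stated it is also \emph{regular}. This means that $f$ is absolutely continuous on the real line, that the set where $f>0$ is an interval, and that the Fisher information $I=\int f'^{2}/f$ is finite. Gaussian, Laplace and logistic noise are regular. The quantile function $Q=F^{-1}$ then has the continuous derivative $Q'=1/f(Q)$ on $(0,1)$. The window length $q$ is odd and limits are taken as $q\to\infty$. The letter $C$ denotes positive constants, independent of $q$, that may change from line to line.

\section{Linear and Nonlinear Smoothing Filters}

Let $N=q+1$ and let $m=N/2$ be the middle index. A filter is a measurable function $\Phi$ of $q$ samples. Its output on noise is $Y_{t}=\Phi(e_{t+1},\ldots,e_{t+q})$ and its smoothing parameter is:
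\begin{equation}
s(\Phi)=\frac{\E(Y_{1}-Y_{0})^{2}}{2\sigma^{2}}
\end{equation}
For a linear filter with coefficients $b_{1},\ldots,b_{q}$, and with $b_{0}=b_{N}=0$, this is the parameter of [1]:
\begin{equation}
s=\frac{1}{2}\sum_{i=1}^{N}(b_{i}-b_{i-1})^{2}
\end{equation}

Let $\mathcal{P}$ be the space of polynomials of degree less than $n$ sampled at $1,\ldots,q$, where $1\le n\le q$. A filter will be called \emph{equivariant} if it passes every added trend from this space:
\begin{equation}
\Phi(y+p)=\Phi(y)+p_{m}\quad(\text{for all }y\in\mathbb{R}^{q},\ p\in\mathcal{P})
\end{equation}
Every S-G filter of degree $n-1$ has this property. Oxby's weights, scaled to have sum one, are:
\begin{equation}
w_{i}=\beta\,i(N-i),\qquad\beta=\frac{6}{q(q+1)(q+2)}\quad(\text{for }i=0,\ldots,N)
\end{equation}
Let $W$ be the diagonal matrix of $w_{1},\ldots,w_{q}$ and let $X$ have the columns $(i/N)^{a}$ for $0\le a<n$. The coefficient vector $c$ of his filter is the $m$th column of $WX(X^{T}WX)^{-1}X^{T}$. As in [1], its smoothing parameter is denoted by $s_{2}$.

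Two known properties of $c$ will be needed. First, it minimizes Equation 2.2 among all $b$ such that $b^{T}p=p_{m}$ on $\mathcal{P}$. Indeed, $c_{i}$ is a polynomial of degree at most $n+1$ that vanishes at $0$ and $N$. Its second difference lies in $\mathcal{P}$ and is orthogonal to $b-c$. Summation by parts then shows that the first differences of $c$ and $b-c$ are orthogonal.

Second, for fixed $n$ the entries of $X^{T}WX$ are Riemann sums that converge to a positive definite matrix. Hence $c_{i}=g_{q}(i/N)/N$, where the polynomials $g_{q}$ converge to a polynomial $g$ with $g(0)=g(1)=0$ and $\int_{0}^{1}g=1$. It follows that:
\begin{equation}
\max_{i}|c_{i}|\le\frac{C}{q},\qquad q^{3}s_{2}\to\frac{1}{2}\int_{0}^{1}g'^{2}>0
\end{equation}

\medskip

A \emph{rank filter} returns one of its $q$ inputs, and the position it selects depends only on the ordering of the inputs. Ties have probability zero and are ignored. No symmetry or monotonicity is required of the selection rule.

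Every filter that commutes with all increasing homeomorphisms of the real line is a rank filter. A homeomorphism whose fixed points are exactly the inputs shows that the output is one of them, and any two inputs with the same ordering are related by a homeomorphism. The class therefore contains weighted medians, stack filters, flat morphological openings and closings, and all finite cascades of these, with $q$ equal to the total span.

For $0<u<1$, the rank filter $\Phi_{u}$ sorts the window in increasing order, with the sample at position $i$ carrying the weight $w_{i}$. It returns the first sample at which the accumulated weight is at least $u$. Thus $\Phi_{1/2}$ is the quadratically weighted median.

\section{The Smoothness of the Output of an Equivariant Filter}

\emph{For regular noise, and for all $q$ and $n$, every equivariant filter satisfies:}
\begin{equation}
s(\Phi)\ge\frac{s_{2}}{\sigma^{2}I}
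\end{equation}
\emph{For fixed $n$ and $f$, the infimum of $s(\Phi)/s_{2}$ over equivariant filters tends to $1/(\sigma^{2}I)$.}

\medskip

Gaussian noise has $\sigma^{2}I=1$, so in that case Oxby's filter is exactly optimal among equivariant filters of every length. For any other regular noise $\sigma^{2}I>1$ and long filters can be improved.

The proof of Equation 3.1 applies the Cram\'er-Rao argument to a linear component of the filter, in the spirit of Mallows [10]. The scores $\xi_{i}=-f'(e_{i})/f(e_{i})$ are independent with mean zero and variance $I$. Let $\chi$ be a smooth bounded function with a bounded derivative. Equation 2.3 gives:
\[
\E\,\chi(Y_{0}+tp_{m})=\int\chi(\Phi(y))\prod_{i=1}^{q}f(y_{i}-tp_{i})\,dy
\]
Because $\int|f'|\le\sqrt{I}$, the product density is differentiable in $L^{1}$ as a function of $t$. Differentiating at $t=0$ gives:
\begin{equation}
p_{m}\,\E\,\chi'(Y_{0})=\E\Big[\chi(Y_{0})\sum_{i=1}^{q}p_{i}\xi_{i}\Big]
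\end{equation}

It may be assumed that $s$ is finite. Then $Y_{q}-Y_{0}$ is square integrable, and so is $Y_{0}$ because it is independent of $Y_{q}$. Put $b_{i}=\E[Y_{0}\xi_{i}]$ and $b_{0}=b_{N}=0$. Taking $\chi(t)=a\tanh(t/a)$ and letting $a\to\infty$ in Equation 3.2 gives $b^{T}p=p_{m}$. Since $\E[(Y_{1}-Y_{0})\xi_{i}]=b_{i-1}-b_{i}$, Bessel's inequality and the minimizing property of $c$ give:
\begin{equation}
\E(Y_{1}-Y_{0})^{2}\ge\frac{1}{I}\sum_{i=1}^{N}(b_{i}-b_{i-1})^{2}\ge\frac{2s_{2}}{I}
\end{equation}
This proves Equation 3.1.

\medskip

The bound is approached by a one-step estimate of the kind studied by Bickel [13], followed by a short linear filter. Fix $0<\varepsilon<1/(2n)$. Approximate $-f'/(If)$ in $L^{2}(f)$ by a smooth function of compact support, subtract its mean, and rescale. Since $\E\psi'(e_{1})=\E[\psi(e_{1})\xi_{1}]$, this produces a function $\psi$ with bounded first and second derivatives and with:
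\[
\E\psi(e_{1})=0,\qquad\E\psi'(e_{1})=1,\qquad\E\psi(e_{1})^{2}\le1/I+\varepsilon
\]
Let $\widehat{p}\in\mathcal{P}$ be the ordinary least-squares fit to the window. The following filter is equivariant:
\begin{equation}
\Psi(y)=\widehat{p}_{m}+\sum_{i=1}^{q}c_{i}\,\psi(y_{i}-\widehat{p}_{i})
\end{equation}

Write $\Psi(e)=\sum c_{i}\psi(e_{i})+\rho$. On noise the fit is $\widehat{p}_{i}=q^{-1/2}\sum_{a<n}Z_{a}(i/N)^{a}$, where each $Z_{a}$ is a linear combination of $e_{1},\ldots,e_{q}$ with coefficients bounded by $C/\sqrt{q}$. Put $Z=\sum|Z_{a}|$. The variables $Z^{2}$ are uniformly integrable in $q$. To see this, split each $e_{i}$ into a bounded centred part, which contributes a bounded fourth moment, and a centred part of arbitrarily small variance. Taylor's formula and $\widehat{p}_{m}=c^{T}\widehat{p}$ give:
\begin{equation}
\sqrt{q}\,|\rho|\le Z\left[\max_{a<n}\Big|\sum_{i}c_{i}(i/N)^{a}\big(1-\psi'(e_{i})\big)\Big|+C\min\big(1,Z/\sqrt{q}\big)\right]
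\end{equation}
By Equation 2.5 the bracket is bounded and tends to zero in probability. Therefore $\E\rho^{2}=o(1/q)$.

Now let $\ell=\lfloor\varepsilon q\rfloor$ and let $K$ be the moving average of length $\ell+1$ convolved with its reversal. With $1$ denoting the identity filter, define:
\[
L=1-(1-K)^{n}=K\sum_{a<n}(1-K)^{a}
\]
The filter $L$ has span $2n\ell+1$. It reproduces polynomials of degree less than $n$ because $1-K$ lowers degrees. Its frequency response lies in $[0,1]$, and the absolute first differences of its coefficients sum to at most $2^{n+1}/(\ell+1)$. Apply $\Psi$ with the window $q'=q-2n\ell$ and then apply $L$. The result is an equivariant filter with window $q$. Using the frequency response for the main term of $\Psi$ and the triangle inequality for $\rho$ gives:
\begin{equation}
\sqrt{2\sigma^{2}s}\le\sqrt{2(1/I+\varepsilon)\,s_{2}(q')}+\frac{2^{n+1}}{\ell+1}\,o(q^{-1/2})
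\end{equation}
The last term is $o(q^{-3/2})$, and $s_{2}(q')/s_{2}(q)\to(1-2n\varepsilon)^{-3}$ by Equation 2.5. Letting $\varepsilon\to0$ completes the proof.

\section{The Smoothness of the Output of a Rank Filter}

For rank filters the noise enters through the function:
\begin{equation}
\kappa(u)=\sqrt{u(1-u)}\;Q'(u)^{2}\quad(\text{for }0<u<1)
\end{equation}
The main result is as follows. \emph{For regular noise $\kappa$ attains its minimum at some point $u^{*}$ of $(0,1)$, and:}
\begin{equation}
\lim_{q\to\infty}q^{5/2}\min_{\Phi}s(\Phi)=\lim_{q\to\infty}q^{5/2}s(\Phi_{u^{*}})=\sqrt{\frac{24}{\pi}}\;\frac{\kappa(u^{*})}{\sigma^{2}}
\end{equation}
\emph{where the minimum on the left is over all rank filters with a window of $q$ samples.}

\medskip

The existence of $u^{*}$ follows from the Cauchy-Schwarz inequality. Applied to the integral of $f'$ over either half-line, it gives $f^{2}\le I\min(F,1-F)$, or:
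\begin{equation}
Q'(u)^{2}\ge\frac{1}{I\min(u,1-u)}
\end{equation}
So the continuous function $\kappa$ tends to infinity at both ends of $(0,1)$.

The first step towards Equation 4.2 is to separate the ranks from the values. Two successive windows cover the samples $e_{1},\ldots,e_{N}$. Let $e_{(1)}<\cdots<e_{(N)}$ be their sorted values and let $\iota(k)$ be the position of $e_{(k)}$. The permutation $\iota$ is uniformly distributed and independent of the sorted values. A rank filter has $Y_{0}=e_{(R)}$ and $Y_{1}=e_{(R')}$, where $R$ and $R'$ depend only on $\iota$. For $k=1,\ldots,q$ define:
\begin{equation}
\Delta_{k}=\mathbf{1}[R'\le k]-\mathbf{1}[R\le k],\qquad d_{k}=\E|\Delta_{k}|,\qquad\gamma_{k}=\E\big(e_{(k+1)}-e_{(k)}\big)^{2}
\end{equation}
Here $d_{k}$ is the probability that the output jumps across the $k$th gap. It depends only on the filter, while $\gamma_{k}$ depends only on the noise. The square of a jump is at least the sum of the squares of the gaps it crosses, so:
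\begin{equation}
2\sigma^{2}s\ge\sum_{k=1}^{q}d_{k}\gamma_{k}
\end{equation}

\section{An Approximate Identity for Every Rank Filter}

Both halves of Equation 4.2 will follow from one relation between the jumps and the Wilcoxon-Mann-Whitney statistic. Its derivation reduces the filter to binary words, as in the threshold decomposition of stack filters [9]. It can be read as an instance of the duality between flows and cuts. The filter defines a cut in the de Bruijn graph of binary words, and the statistic defines a nearly conserved flow across that cut.

For a binary word $z$ of length $l$, the centred statistic is:
\begin{equation}
U(z)=\sum_{i<j}(z_{j}-z_{i})=\sum_{i=1}^{l}(2i-l-1)z_{i}
\end{equation}
Let $z^{(k)}$ be the word of length $N$ with ones at $\iota(1),\ldots,\iota(k)$, and put $U_{k}=U(z^{(k)})$. For $k=1,\ldots,q$ define the scale factors:
\begin{equation}
v_{k}=\frac{k(N-k)}{N^{2}},\qquad\omega_{k}=\sqrt{\frac{qk(N-k)}{3}},\qquad a_{k}=\frac{N\omega_{k}}{2k(N-k)}=\sqrt{\frac{q}{12v_{k}}}
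\end{equation}
Fix $\lambda>0$ and let $\tau(t)=\tanh(\lambda t)$, a smooth substitute for the sign function. For words $x$ of length $q$ define:
\begin{equation}
A_{k}(x)=\frac{1}{2}\int_{-1}^{1}\tau'\Big(\frac{U(x)+kt}{\omega_{k}}\Big)dt,\qquad B_{k}(x)=\frac{1}{2}\int_{-1}^{1}\tau'\Big(\frac{U(x)+(N-k)t}{\omega_{k}}\Big)dt
\end{equation}
Let $\E_{k}$ denote the average over words of length $q$ with $k$ ones, and put $J_{k}=\E_{k}A_{k}$.

Under $\E_{k}$ the statistic $U(x)$ has mean zero and variance $k(q-k)(q+1)/3$. It is asymptotically normal when $k$ and $q-k$ both tend to infinity [14]. If $t$ is independent and uniform on $[-1,1]$, then $(U(x)+kt)/\omega_{k}$ has mean zero and variance exactly one. Chebyshev's inequality and the normal limit therefore give:
\begin{equation}
\tfrac{3}{4}\tau'(2)\le J_{k}\le\lambda,\qquad J_{k}\to J(\lambda)\quad(\text{if }k/N\to u\in(0,1))
\end{equation}
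Here $J(\lambda)=\E\tau'(\zeta)=\E[\zeta\tanh(\lambda\zeta)]$ for a standard normal variable $\zeta$. As $\lambda\to\infty$ this tends to $\E|\zeta|=\sqrt{2/\pi}$.

\medskip

\emph{There is a constant $C_{\lambda}$, depending only on $\lambda$, such that every rank filter of every length satisfies:}
\begin{equation}
\left|\,\sum_{k=1}^{q}\frac{a_{k}}{J_{k}}\,\E\big[\Delta_{k}\,\tau(U_{k}/\omega_{k})\big]-1\right|\le C_{\lambda}\sum_{k=1}^{q}\frac{d_{k}}{v_{k}}
\end{equation}

To prove this, let $x$ be a word of length $q$. Let $h(x)$ be the probability that the filter selects a position marked one, given that all the samples marked one are smaller than all those marked zero. Then $H_{k}=\E_{k}h$ is the probability that the output has rank at most $k$ in its own window. In particular $H_{0}=0$ and $H_{q}=1$. Given $z^{(k)}=z$, the orderings among the ones and among the zeroes are uniform and independent. This remains true within each of the two windows, so:
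\begin{equation}
\E\big[\Delta_{k}\mid z^{(k)}=z\big]=h(z_{2}\ldots z_{N})-h(z_{1}\ldots z_{q})
\end{equation}

Multiply Equation 5.6 by $\tau(U(z)/\omega_{k})$, average over $z$, and collect the terms that contain a given $h(x)$. If $x$ has $k$ ones, the term with a plus sign comes from $z=0x$ and the term with a minus sign from $z=x0$. The corresponding values of $U(z)$ are $U(x)+k$ and $U(x)-k$. If $x$ has $k-1$ ones, the two terms come from $1x$ and $x1$, with values $U(x)-(N-k)$ and $U(x)+(N-k)$. Since $\binom{q}{k}/\binom{N}{k}=(N-k)/N$ and $\binom{q}{k-1}/\binom{N}{k}=k/N$, the result is:
\begin{equation}
a_{k}\,\E\big[\Delta_{k}\,\tau(U_{k}/\omega_{k})\big]=\E_{k}[hA_{k}]-\E_{k-1}[hB_{k}]
\end{equation}
The same rearrangement with $h$ replaced by a constant shows that $\E_{k-1}B_{k}=J_{k}$. Divide Equation 5.7 by $J_{k}$ and sum over $k$. The two end terms contribute $H_{q}-H_{0}=1$. The expression inside the absolute value in Equation 5.5 is therefore:
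\begin{equation}
\sum_{k=1}^{q-1}\E_{k}\left[(h-H_{k})\left(\frac{A_{k}}{J_{k}}-\frac{B_{k+1}}{J_{k+1}}\right)\right]
\end{equation}
The constant $H_{k}$ could be subtracted because the second factor has average zero.

For $1\le k\le q-1$ put $\epsilon_{k}=1/k+1/(q-k)$. Equation 5.2 gives:
\[
\frac{k^{2}}{\omega_{k}^{2}}\le3\epsilon_{k},\qquad\frac{(q-k)^{2}}{\omega_{k+1}^{2}}\le3\epsilon_{k},\qquad\left|\log\frac{\omega_{k+1}}{\omega_{k}}\right|\le\epsilon_{k}
\]
The averages in Equation 5.3 are symmetric and $\tau'''$ is bounded. So $A_{k}$ is within $C_{\lambda}\epsilon_{k}$ of $\tau'(U/\omega_{k})$, and $B_{k+1}$ is within $C_{\lambda}\epsilon_{k}$ of $\tau'(U/\omega_{k+1})$. These two values are within $C_{\lambda}\epsilon_{k}$ of each other because $t\tau''(t)$ is bounded. Hence $|A_{k}-B_{k+1}|\le C_{\lambda}\epsilon_{k}$ for every word, and averaging gives the same bound for $|J_{k}-J_{k+1}|$. By Equation 5.4 the second factor in Equation 5.8 is at most $C_{\lambda}\epsilon_{k}$ in absolute value.

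Since $0\le h\le1$, the first factor satisfies $\E_{k}|h-H_{k}|\le2H_{k}(1-H_{k})$. Equation 5.5 is now a consequence of the following inequality:
\begin{equation}
\sum_{k=1}^{q-1}2\epsilon_{k}H_{k}(1-H_{k})\le\sum_{k=1}^{q}\frac{d_{k}}{v_{k}}
\end{equation}
Neither side depends on the noise distribution, so the inequality may be proved using standard logistic noise. For $l$ logistic samples the expected length of the $k$th gap is:
\[
\int_{0}^{1}\binom{l}{k}t^{k}(1-t)^{l-k}\frac{dt}{t(1-t)}=\frac{l}{k(l-k)}
\]
For $l=q$ this is $\epsilon_{k}$. The outputs $Y_{0}$ and $Y_{q}$ come from disjoint windows. With probability $2H_{k}(1-H_{k})$, exactly one of them has rank at most $k$ in its own window. Conditioning on these two ranks and applying Jensen's inequality shows that the left side of Equation 5.9 is at most $\E|Y_{q}-Y_{0}|$. The gap formula with $l=N$ then gives:
\[
\E|Y_{q}-Y_{0}|\le q\,\E|Y_{1}-Y_{0}|=q\sum_{k=1}^{q}\frac{Nd_{k}}{k(N-k)}\le\sum_{k=1}^{q}\frac{d_{k}}{v_{k}}
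\]
This proves Equation 5.9, and with it Equation 5.5.

\section{The Lower Bound for Rank Filters}

Since $|\tau|\le1$, Equation 5.5 gives $\sum d_{k}\alpha_{k}\ge1$, where $\alpha_{k}=a_{k}/J_{k}+C_{\lambda}/v_{k}$. By Equation 4.5 every rank filter satisfies:
\begin{equation}
2\sigma^{2}s\ge\min_{1\le k\le q}\frac{\gamma_{k}}{\alpha_{k}}
\end{equation}
The right side does not involve the filter. Choose a minimizing $k$ for each $q$. It is enough to consider subsequences along which $k/N$ has a limit $u\in[0,1]$. Let $V_{(k)}=F(e_{(k)})$. These are the order statistics of $N$ uniform variables, and each of their gaps exceeds $t$ with probability $(1-t)^{N}$.

Suppose first that $0<u<1$. Then $N(e_{(k+1)}-e_{(k)})$ converges in distribution to $Q'(u)$ times a unit exponential variable. Fatou's lemma gives $\liminf q^{2}\gamma_{k}\ge2Q'(u)^{2}$. By Equations 5.2 and 5.4, $\sqrt{q}/\alpha_{k}$ tends to $J(\lambda)\sqrt{12u(1-u)}$. Therefore:
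\begin{equation}
\liminf q^{5/2}\,\frac{\gamma_{k}}{\alpha_{k}}\ge2\sqrt{12}\,J(\lambda)\,\kappa(u^{*})
\end{equation}

Suppose next that $u=0$. The mean of $V_{(k+1)}$ is at most $2k/N$, so $V_{(k+1)}\le8k/N$ with probability at least $3/4$. The $k$th uniform gap exceeds $1/(4N)$ with probability at least $3/4$. Applying Equation 4.3 when both events occur gives:
\begin{equation}
\gamma_{k}\ge\frac{1}{2}\cdot\frac{1}{16N^{2}}\cdot\frac{N}{8Ik}\ge\frac{1}{Cq^{2}v_{k}}
\end{equation}
Because $v_{k}\ge1/(4q)$, Equation 5.4 gives $\alpha_{k}\le C_{\lambda}\sqrt{q/v_{k}}$. So $q^{5/2}\gamma_{k}/\alpha_{k}$ is at least a constant multiple of $v_{k}^{-1/2}$, which tends to infinity. The case $u=1$ is symmetric.

Equation 6.2 therefore holds in every case. Letting $\lambda\to\infty$ gives:
\begin{equation}
\liminf q^{5/2}\min_{\Phi}s(\Phi)\ge\sqrt{\frac{24}{\pi}}\;\frac{\kappa(u^{*})}{\sigma^{2}}
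\end{equation}

\section{The Optimal Weighting Function for a Rank Filter}

The proof of Equation 4.2 is completed by the following bound, taken at $u=u^{*}$. \emph{For regular noise and each fixed $u$ in $(0,1)$:}
\begin{equation}
\limsup q^{5/2}s(\Phi_{u})\le\sqrt{\frac{24}{\pi}}\;\frac{\kappa(u)}{\sigma^{2}}
\end{equation}

In this section $q$ is large and constants may depend on $u$. The sample $e_{i}$ has weight $w_{i}$ in the first window and $w_{i-1}$ in the second. The accumulated weights of the $k$ smallest samples are $S_{k}=\sum_{j\le k}w_{\iota(j)}$ and $S'_{k}=\sum_{j\le k}w_{\iota(j)-1}$. Since $w_{i-1}-w_{i}=\beta(2i-N-1)$:
\begin{equation}
\Delta_{k}=\mathbf{1}[S'_{k}\ge u]-\mathbf{1}[S_{k}\ge u],\qquad S'_{k}-S_{k}=\beta U_{k}
\end{equation}
This is the property that makes the quadratic weights optimal. Every nonzero $\Delta_{k}$ has the sign of $U_{k}$, so there is no cancellation in the sum in Equation 5.5. What remains is to show that few jumps have a small value of $U_{k}$ and that few cross more than one gap.

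\medskip

A nonzero $\Delta_{k}$ requires $|S_{k}-u|\le\beta|U_{k}|$. Let $M(\eta)$ be the number of indices $k$ with $|S_{k}-u|\le\eta$. \emph{For $q^{-2}\le\eta\le q^{-1}$ this number satisfies:}
\begin{equation}
\Pr\big(M(\eta)\ge j\big)\le(Cq\eta)^{j}\quad(\text{for }j=1,2,\ldots)
\end{equation}

To see this, reveal $\iota(1),\iota(2),\ldots$ in turn. Every weight is at most $2/q$. While $S_{k}\le u+1/q$, the unused weights total at least $\theta=(1-u)/2$. At least $\theta q/2$ positions are then unused, and the next weight has conditional mean at least $\theta/N$. The steps taken from points $S_{k}$ in the interval $[u-5/q,\,u+1/q]$ have total length at most $8/q$. The expected number of visits to this interval is therefore at most $8N/(\theta q)\le C$.

If $|S_{k}-u|\le\eta$, then $S_{k-2}$ is such a visit. Given the first $k-2$ positions, the next two, $i$ and $i'$, are uniformly distributed over at least $q^{2}/C$ pairs. Their weights add to:
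\[
w_{i}+w_{i'}=\beta\left[N^{2}/2-(i-N/2)^{2}-(i'-N/2)^{2}\right]
\]
The condition $|S_{k}-u|\le\eta$ confines $(i,i')$ to an annulus or disc with area at most $2\pi\eta/\beta$ and outer radius at most $N$. This region contains at most $2\pi\eta/\beta+CN\le Cq^{3}\eta$ lattice points. The conditional probability is thus at most $Cq\eta$, and summing over the visits proves the case $j=1$.

The indices counted by $M(\eta)$ are consecutive, and each one after the first requires a weight of at most $2\eta$. Since $w_{i}\ge\beta N\min(i,N-i)/2$, at most $1+8\eta/(\beta N)\le Cq^{2}\eta$ positions have such a weight. Each further index therefore has conditional probability at most $Cq\eta$. This proves Equation 7.3. When $q\eta\to0$ it implies:
\begin{equation}
\E M\le Cq\eta,\qquad\E[M(M-1)]\le C(q\eta)^{2}
\end{equation}

\medskip

Call $k$ \emph{central} if $|k/N-u|\le q^{-1/3}$. Hoeffding's inequality [15] states that a sum of $k$ values, drawn with or without replacement from a population of range at most $r$, differs from its mean by $t$ or more with probability at most $2\exp(-2t^{2}/(kr^{2}))$. Both $S_{k}$ and $S'_{k}$ have mean $k/N$, with $r=2/q$. The statistic $U_{k}$ has mean zero, with $r=2q$. Hence:
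\begin{equation}
d_{k}\le4e^{-q^{1/3}/2}\quad(\text{for noncentral }k),\qquad\Pr\big(|U_{k}|>q^{3/2}\log q\big)\le2e^{-(\log q)^{2}/2}
\end{equation}
Let $G$ be the event that every $k$ with $\Delta_{k}\ne0$ is central and has $|U_{k}|\le q^{3/2}\log q$. Its complement has probability $O(q^{-10})$. Put $D=|R'-R|=\sum|\Delta_{k}|$. Always $D\le q$, and on $G$ it is at most $M(\beta q^{3/2}\log q)$. Equation 7.4 gives:
\begin{equation}
\E D=O(q^{-1/2}\log q),\qquad\E[D(D-1)]=O(q^{-1}\log^{2}q)
\end{equation}

Equations 7.5 and 7.6 show that $\sum d_{k}/v_{k}\to0$. For fixed $\lambda$ the sum in Equation 5.5 therefore tends to one. Fix $\delta>0$. The product $\Delta_{k}\tau(U_{k}/\omega_{k})$ is never negative, and it is at least $\tanh(\lambda\delta)$ when $\Delta_{k}\ne0$ and $|U_{k}|>\delta\omega_{k}$. Uniformly over central $k$, the ratio $\sqrt{q}J_{k}/a_{k}$ tends to $J(\lambda)\sqrt{12u(1-u)}$. Since the noncentral terms are negligible:
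\begin{equation}
\limsup\sqrt{q}\sum_{k}\Pr\big(\Delta_{k}\ne0,\ |U_{k}|>\delta\omega_{k}\big)\le\frac{J(\lambda)\sqrt{12u(1-u)}}{\tanh(\lambda\delta)}
\end{equation}
Because $\omega_{k}\le q^{3/2}$, there are at most $M(\beta\delta q^{3/2})$ other indices with $\Delta_{k}\ne0$. By Equation 7.4 their expected number is at most $C\delta/\sqrt{q}$ for large $q$, with $C$ independent of $\delta$ and $\lambda$. Letting $\lambda\to\infty$ and then $\delta\to0$ gives:
\begin{equation}
\limsup\sqrt{q}\;\E D\le\sqrt{24u(1-u)/\pi}
\end{equation}

\medskip

The last step converts ranks to values. Fix $0<\delta<\min(u,1-u)$. Let $G'$ be the event that $V_{(k)}$ and $V_{(k+1)}$ are within $\delta$ of $u$ for every central $k$. By Hoeffding's inequality for the numbers of uniform variables below $u\pm\delta$, this event fails with exponentially small probability, even conditionally on the value of any one $e_{i}$. Now $(Y_{1}-Y_{0})^{2}\le2\sum_{i\le N}e_{i}^{2}$, and this sum is independent of $G$. The failure of $G$ or $G'$ therefore contributes $O(q^{-9})$ to $\E(Y_{1}-Y_{0})^{2}$.

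When both events hold, the mean value theorem applies to $Q$ on $[u-\delta,u+\delta]$. Given $\iota$, the difference $V_{(R')}-V_{(R)}$ spans $D$ uniform gaps and has mean square $D(D+1)/((N+1)(N+2))$. Hence:
\begin{equation}
2\sigma^{2}s(\Phi_{u})\le\max_{|t-u|\le\delta}Q'(t)^{2}\;\frac{2\,\E D+\E[D(D-1)]}{(N+1)(N+2)}+O(q^{-9})
\end{equation}
Substituting Equations 7.6 and 7.8 and letting $\delta\to0$ proves Equation 7.1. Together with Equation 6.4 this proves Equation 4.2.

\section{The Simplest Cases of Noise}

For standard Gaussian noise, enclosing the square $[-x,x]^{2}$ in a disc gives $(2F(x)-1)^{2}\le1-e^{-x^{2}}$. Hence $\kappa(F(x))\ge\pi e^{x^{2}/2}$, with equality at $x=0$. For the Laplace density $e^{-|x|}/2$ the values are $\sigma^{2}=2$, $I=1$ and $Q'(u)=1/\min(u,1-u)$, and the minimum of $\kappa$ is $\kappa(1/2)=2$. In both cases the quadratically weighted median is asymptotically the smoothest rank filter.

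The unweighted running median can cross only the middle gap. It does so when $e_{1}$ and $e_{N}$ lie in opposite halves of the sorted sample, which has probability $N/(2q)$. The gap estimates of Sections 6 and 7 give $q^{2}\gamma_{m}\to2Q'(1/2)^{2}$. Its smoothing parameter is therefore:
\begin{equation}
s=\frac{N\gamma_{m}}{4q\sigma^{2}}\sim\frac{Q'(1/2)^{2}}{2\sigma^{2}q^{2}}
\end{equation}
The leading terms of $s$ for $n=1$ can now be compared:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Filter & Gaussian noise & Laplace noise\\
\hline
Moving average & $q^{-2}$ & $q^{-2}$\\
Running median & $\pi q^{-2}$ & $q^{-2}$\\
Best rank filter & $\sqrt{24\pi}\,q^{-5/2}$ & $\sqrt{24/\pi}\,q^{-5/2}$\\
Best linear filter [1] & $6q^{-3}$ & $6q^{-3}$\\
Best equivariant filter & $6q^{-3}$ & $3q^{-3}$\\
\hline
\end{tabular}
\end{center}
For Laplace noise the median is the maximum likelihood estimate of location. Even so, every rank filter is rougher than Oxby's linear filter by a factor of order at least $\sqrt{q}$.

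\medskip

Uniform noise shows that regularity cannot be dropped from Equation 4.2. This case can be solved exactly. The derivation of Equation 5.7 also applies to $\tau(t)=t$, for which $A_{k}=B_{k}=1$. Summing over $k$ gives:
\begin{equation}
\sum_{k=1}^{q}\frac{N}{2k(N-k)}\,\E[\Delta_{k}U_{k}]=1
\end{equation}
Since $|U_{k}|\le k(N-k)$, every rank filter has $\sum d_{k}\ge2/N$. Uniform noise on an interval of length one has $\sigma^{2}=1/12$ and $\gamma_{k}=2/((N+1)(N+2))$. Equation 4.5 then gives:
\begin{equation}
s\ge\frac{24}{(q+1)(q+2)(q+3)}
\end{equation}
The running minimum attains equality for every $q$. It changes exactly when $\iota(1)$ is $1$ or $N$, and it then crosses one gap.

\section{The General Case of a Selection Filter}

A filter may use the values of its inputs, as well as their ordering, to select one of them. An example is the filter that returns the sample nearest to a weighted mean. This freedom does not improve the exponent. \emph{For regular noise and every $q$, a filter that always returns one of its inputs and satisfies Equation 2.3 with $n=1$ has:}
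\begin{equation}
s\ge\frac{1}{192\,\sigma^{2}I\,q^{5/2}}
\end{equation}

In Equation 3.2 take $p_{i}=1$ and let $\chi$ increase from $-1/2$ to $1/2$. Then $\E\chi'(Y_{0})\le\sqrt{qI}/2$ for every such $\chi$, so $Y_{0}$ has a density bounded by $\sqrt{qI}/2$. Put $\ell=1/(2\sqrt{qI})$. By independence, $|Y_{q}-Y_{0}|>\ell$ with probability at least $1/2$.

The Dvoretzky-Kiefer-Wolfowitz inequality [16] states that the empirical distribution function of $l$ samples differs from $F$ somewhere by more than $t$ with probability at most $2e^{-2lt^{2}}$. Take $l=2q$ and $t=q^{-1/2}$, and note that $f\le\sqrt{I}$ by Section 4. With probability at least $3/4$, no interval of length $\ell$ contains more than $5\sqrt{q}$ of the samples $e_{1},\ldots,e_{2q}$.

Both events hold with probability at least $1/4$. The path $Y_{0},\ldots,Y_{q}$ then crosses an interval of length $\ell$ that the samples cut into at most $6\sqrt{q}$ pieces. The path can stop only at samples, so each piece is crossed in a single step. By the Cauchy-Schwarz inequality the squared steps add to at least $\ell^{2}/(6\sqrt{q})$. Their expected sum is $2\sigma^{2}qs$, which gives Equation 9.1.

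This argument also explains the exponent. In $q$ steps the output moves a distance of order at least $q^{-1/2}$, and it must do so by jumping across gaps of order $1/q$.

\section{Conclusion}

For regular i.i.d.\ noise, nonlinear filters that pass the same polynomial trends can lower Oxby's optimal smoothing parameter by at most the factor $\sigma^{2}I$. This factor is approached by long filters designed for the given noise density. Rank filters cannot reach even the order of his result. Their limit is the multiple of $q^{-5/2}$ in Equation 4.2, and his quadratic weighting function attains it.

For Gaussian or Laplace noise, quadratic weighting improves the smoothing parameter of a long running median by a factor of order $\sqrt{q}$. No other weighted median, stack filter or cascade of the same span has a better leading constant. These statements are asymptotic. The exact optimum among rank filters for regular noise at a finite length, and the sharp constant in Equation 9.1, have not been determined here.

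\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

[1] Oxby, P.W. ``An optimal weighting function for the Savitzky-Golay filter'' arXiv preprint, November 2021

[2] Savitzky, A. and Golay, M.J.E. ``Smoothing and differentiation of data by simplified least squares procedures'' \emph{Anal. Chem.} 36 (1964) 1627-1639

[3] Shiu, E.S.W. ``Minimum-$R_{z}$ moving-weighted-average formulas'' \emph{Trans. Soc. Actuaries} 36 (1984)

[4] Diekema, E. and Koornwinder, T.H. ``Differentiation by integration using orthogonal polynomials, a survey'' \emph{J. Approx. Theory} 164 (2012) 637-667

[5] Kravitz, N. and Steinerberger, S. ``The smoothest average: Dirichlet, Fej\'er and Chebyshev'' \emph{Bull. London Math. Soc.} 53 (2021) 1801-1815

[6] Gait\'an, J., Garz\'on, C. and Madrid, J. ``The smoothest average and some extremal problems for polynomials'' \emph{J. London Math. Soc.} 114 (2026) e70679

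[7] Hindov, R., Nitzan, S., Olsen, J.-F. and Rydhe, E. ``A sharp discrete Sobolev inequality and left inverses of higher order differences'' arXiv:2610.19010 (2026)

[8] Yin, L., Yang, R., Gabbouj, M. and Neuvo, Y. ``Weighted median filters: a tutorial'' \emph{IEEE Trans. Circuits Syst. II} 43 (1996) 157-192

[9] Wendt, P.D., Coyle, E.J. and Gallagher, N.C. ``Stack filters'' \emph{IEEE Trans. Acoust. Speech Signal Process.} 34 (1986) 898-911

[10] Mallows, C.L. ``Some theory of nonlinear smoothers'' \emph{Ann. Statist.} 8 (1980) 695-715

[11] Justusson, B.I. ``Median filtering: statistical properties'' in \emph{Two-Dimensional Digital Signal Processing II}, Springer, 1981, 161-196

[12] Arias-Castro, E. and Donoho, D.L. ``Does median filtering truly preserve edges better than linear filtering?'' \emph{Ann. Statist.} 37 (2009) 1172-1206

[13] Bickel, P.J. ``One-step Huber estimates in the linear model'' \emph{J. Amer. Statist. Assoc.} 70 (1975) 428-434

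[14] Mann, H.B. and Whitney, D.R. ``On a test of whether one of two random variables is stochastically larger than the other'' \emph{Ann. Math. Statist.} 18 (1947) 50-60

[15] Hoeffding, W. ``Probability inequalities for sums of bounded random variables'' \emph{J. Amer. Statist. Assoc.} 58 (1963) 13-30

[16] Massart, P. ``The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality'' \emph{Ann. Probab.} 18 (1990) 1269-1283

\endgroup
\end{document}
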